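# A Short Proof of the Mean-Adjusted Median Guarantee for the Erdős–Rényi Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider estimating the edge probability $p$ of an Erdős–Rényi graph after a $(q,\varepsilon)$-oblivious adversary has redrawn, with probability $q$, all pairs that meet an $\varepsilon$-fraction of the vertices. The main theorem of Lee, Chemmala, and Chakravarthy states that, for $\varepsilon<1/2$, their Mean-Adjusted Median takes $O(n)$ time and has error $O(n^{-1/4})$ with probability at least $1-1/\sqrt n$. Their analysis uses six lemmas and approximates the degrees by independent samples from a Gaussian mixture.

We prove the theorem from Hoeffding's inequality, a union bound, and one linear identity. The proof makes no approximations and is uniform in $p$, $q$, and $\varepsilon<1/2$. It also improves the error to $O(\sqrt{\log n/n})$ with no extra work.

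## 1. Introduction

Rewiring some vertices of a random graph shifts the degrees of the others too, so both the mean and the median degree give biased estimates of the edge probability. Lee, Chemmala, and Chakravarthy [6] found a combination of the two in which the leading biases cancel when the rewiring is random. The difficult part of their analysis is finding the expectation and variance of the median of the dependent degrees. This paper shows that neither quantity is needed. The uncorrupted vertices form a majority, so any interval that contains all of their degrees also contains the median.

### 1.1. Problem Setup

**Definition 1.1.** *A graph $G\sim G(n,p)$ has vertex set $V=\{1,\dots,n\}$, and its pairs of vertices are edges independently, each with probability $p$.*

Throughout, $n\ge2$, $p,q\in[0,1]$, $0\le\varepsilon<1/2$, and $\varepsilon n$ is an integer. An adversary picks a set $B$ of $\varepsilon n$ vertices and redraws every pair that meets $B$ with edge probability $q$. Two versions are introduced in [6].

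*$(q,\varepsilon)$-oblivious adversary*: The set $B$ is picked independently of $G$. This is the setting of the main theorem of [6].

*$(q,\varepsilon)$-omniscient adversary*: The set $B$ is picked after seeing $G$.

The algorithm receives $\varepsilon$ and the Laplacian matrix of the resulting graph $\mathcal A(G)$. It returns an estimate $\hat p$, whose error is $|p-\hat p|$.

### 1.2. Related Work

Acharya, Jain, Kamath, Suresh, and Zhang [1] introduced robust estimation of $p$ under arbitrary vertex corruptions. They analyzed the mean, the median, and their pruned variants, and gave a nearly optimal spectral algorithm for $\varepsilon<1/60$. Chen, Ding, Hua, and Tiegel [3] reached the breakdown point $1/2$ in polynomial time using sum-of-squares. These results concern other estimators and stronger adversaries.

The Mean-Adjusted Median and its guarantee are due to Lee et al. [6, Theorem 3.2], whose argument is the only earlier one we know. They pass to an independent Gaussian mixture, linearize its distribution function, apply the asymptotic variance formula for a sample median, and finish with Chebyshev's inequality. The errors in these approximations are not bounded there. The expected degrees and the cancellation used below appear in their Lemmas A.1 and A.5; we derive both directly.

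Our probabilistic tools are standard. Channarond, Daudin, and Robin [2, Proposition 3.0.4] control all degrees of a stochastic block model by Hoeffding's inequality and a union bound, and our first step is the same argument. Locating a median through a majority is the familiar "median trick"; see, for example, [5].

### 1.3. Contributions

Our contributions are:

1. A short, complete proof of [6, Theorem 3.2], including the explicit bound $16n^{-1/4}+8\varepsilon/\sqrt n$ stated in its proof.
2. The sharper error bound $O(\sqrt{\log n/n})$, from the same proof.
3. A separate treatment of the $(q,\varepsilon)$-omniscient adversary in Appendix A, which the main proof does not use.

## 2. Notation

$x_v$: The normalized degree $\deg(v)/(n-1)$ of $v$ in $\mathcal A(G)$.

$\bar p$: The mean of $x_1,\dots,x_n$.

$\tilde p$: A median of $x_1,\dots,x_n$. For even $n$, any number between the two middle values is allowed.

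The only result we quote is **Hoeffding's inequality** [4, Theorem 2]. If $S$ is a sum of $m$ independent random variables, each confined to an interval of length $c$, then for $\lambda>0$ each of $\Pr(S-\mathbb ES\ge\lambda)$ and $\Pr(S-\mathbb ES\le-\lambda)$ is at most $e^{-2\lambda^2/(mc^2)}$.

## 3. Mean-Adjusted Median

In this section, we recall the algorithm of [6] and prove its guarantee. The idea is that the normalized degrees cluster at two points: $q$ for corrupted vertices, and $\mu\approx(1-\varepsilon)p+\varepsilon q$ for the rest. The median is then near $\mu$ and the mean is near $(1-\varepsilon)\mu+\varepsilon q$. Algorithm 1 solves these relations for $p$.

> **Algorithm 1** Mean-Adjusted Median [6]
>
> **Require:** Laplacian $L$ of $\mathcal A(G)$, corruption fraction $\varepsilon$
>
> $x_v\leftarrow L_{vv}/(n-1)$ for each $v\in V$
>
> $\bar p,\tilde p\leftarrow$ mean and median of $x_1,\dots,x_n$
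>
> **return** $\hat p=\dfrac{(2-\varepsilon)\tilde p-\bar p}{1-\varepsilon}$

**Definition 3.1.** *The **$(q,\varepsilon)$-oblivious adversary** picks $B\subset V$ with $|B|=\varepsilon n$, independently of $G\sim G(n,p)$. Each pair that meets $B$ is independently redrawn to be an edge with probability $q$. All other pairs keep their status from $G$.*

**Theorem 3.2.** *Algorithm 1 runs in $O(n)$ time. Against a $(q,\varepsilon)$-oblivious adversary with $\varepsilon<1/2$, for every $t>0$,*

$$|p-\hat p|\le 5t+\frac{4\varepsilon}{n}\qquad\text{with probability at least }1-2ne^{-nt^2}.$$

*In particular, with probability at least $1-1/\sqrt n$,*

$$|p-\hat p|\le\frac{15}{\sqrt[4]n}+\frac{4\varepsilon}{n}=O\!\left(\frac1{\sqrt[4]n}\right).$$

*Proof.* The degrees are the $n$ diagonal entries of $L$, and they are integers between $0$ and $n-1$. Summation and counting sort give their mean and median in $O(n)$ time.

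For the error, condition on $B$. Each degree is then a sum of $n-1$ independent Bernoulli variables. We have $\mathbb Ex_v=q$ for $v\in B$, and $\mathbb Ex_v=\mu$ for $v\notin B$, where

$$\mu:=\frac{(n-1-\varepsilon n)p+\varepsilon nq}{n-1}=(1-\varepsilon)p+\varepsilon q+\frac{\varepsilon(q-p)}{n-1}.\tag{1}$$

By Hoeffding's inequality and a union bound, $|x_v-\mathbb Ex_v|\le t$ for every $v$, except with probability at most $2ne^{-2(n-1)t^2}\le 2ne^{-nt^2}$.

On this event, the interval $[\mu-t,\mu+t]$ contains at least $(1-\varepsilon)n>n/2$ of the values $x_v$, so it contains their median. Also, the average of the $x_v$ is within $t$ of the average of their expectations. That is,

$$|\tilde p-\mu|\le t\qquad\text{and}\qquad|\bar p-(1-\varepsilon)\mu-\varepsilon q|\le t.\tag{2}$$

By (1) and the definition of $\hat p$,

$$(1-\varepsilon)(\hat p-p)=(2-\varepsilon)(\tilde p-\mu)-\bigl(\bar p-(1-\varepsilon)\mu-\varepsilon q\bigr)+\frac{\varepsilon(q-p)}{n-1}.$$

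Using (2), $\varepsilon<1/2$, and $n\ge2$, we conclude that

$$|p-\hat p|\le\frac{3-\varepsilon}{1-\varepsilon}\,t+\frac{\varepsilon}{(1-\varepsilon)(n-1)}\le5t+\frac{4\varepsilon}n.\tag{3}$$

For the last claim, take $t=3n^{-1/4}$. Since $e^y\ge y^3/6$ for $y\ge0$, the failure probability is at most $2ne^{-9\sqrt n}\le 12/(729\sqrt n)\le1/\sqrt n$. $\square$

## 4. Results

The second bound of Theorem 3.2 is smaller than the explicit bound of [6] for every $n\ge2$. Taking $t=\sqrt{3\ln n/n}$ instead improves both the rate and the failure probability, since $2/n^2\le1/\sqrt n$. The table compares these guarantees for Algorithm 1.

| **Analysis** | **Error** | **Failure probability** |
|---|---|---|
| Lee et al. [6], under an independent Gaussian approximation | $16n^{-1/4}+8\varepsilon/\sqrt n$ | $1/\sqrt n$ |
| Theorem 3.2, $t=3n^{-1/4}$ | $15n^{-1/4}+4\varepsilon/n$ | $2ne^{-9\sqrt n}$ |
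| Theorem 3.2, $t=\sqrt{3\ln n/n}$ | $5\sqrt{3\ln n/n}+4\varepsilon/n$ | $2/n^2$ |

## 5. Conclusion

The guarantee for the Mean-Adjusted Median follows from a single event: every degree is close to its expectation. The union bound needs no independence between degrees, and the majority argument needs nothing about the distribution of the median. This removes the approximations from the original analysis and gives a better rate. The proof does rely on the common rewiring probability $q$, and it makes no claim about the arbitrary rewirings of [1].

## A. Proofs for the $(q,\varepsilon)$-Omniscient Adversary

Lee et al. adopt the oblivious model just before their theorem, but the statement itself says only "$(q,\varepsilon)$-adversary". For completeness, we show that the guarantee also holds in the omniscient model for each fixed $\varepsilon<1/2$, and that there the constant must depend on $\varepsilon$. The first proof uses the standard union bound over sign vectors.

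**Proposition A.1.** *Against a $(q,\varepsilon)$-omniscient adversary, with probability at least $1-e^{-n/2}\ge1-1/\sqrt n$,*

$$|p-\hat p|\le\frac{20}{(1-2\varepsilon)\sqrt n}+\frac{4\varepsilon}n.$$

*Proof.* Draw $H\sim G(n,q)$ independently of $G$ and of the adversary's choice. For each set $B$ of size $\varepsilon n$, let $G_B$ agree with $H$ on pairs that meet $B$ and with $G$ elsewhere. We may take $\mathcal A(G)$ to be $G_B$ for the chosen set $B$.

First fix $B$ and signs $s\in\{-1,1\}^n$. Let $x_v$ be the normalized degrees of $G_B$, and let $I_{uv}$ be its edge indicators. Then

$$\sum_v s_vx_v=\sum_{u<v}\frac{s_u+s_v}{n-1}\,I_{uv}.$$

Hoeffding's inequality applies with $m=\binom n2$ and $c=2/(n-1)$, so $mc^2\le4$. The sum therefore exceeds its expectation by $2\sqrt n$ or more with probability at most $e^{-2n}$. There are at most $4^n$ pairs $(B,s)$. Hence, except with probability at most $4^ne^{-2n}\le e^{-n/2}$, every $G_B$ satisfies

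$$\sum_v|x_v-\mathbb Ex_v|\le2\sqrt n,\tag{4}$$

where $\mathbb Ex_v$ equals $q$ on $B$ and $\mu$ outside $B$.

Apply (4) to the chosen set. It shows that $\bar p$ is within $2/\sqrt n$ of $(1-\varepsilon)\mu+\varepsilon q$. If $\tilde p\ge\mu$, at least $n/2-\varepsilon n$ vertices outside $B$ have $x_v\ge\tilde p$, and each contributes at least $|\tilde p-\mu|$ to (4). The case $\tilde p<\mu$ is symmetric. Thus (2) holds with $t=4/((1-2\varepsilon)\sqrt n)$. Since (3) follows deterministically from (2), the claim follows. $\square$

**Proposition A.2.** *Let $n=2k+1$, $\varepsilon=k/n$, $p=1/2$, and $q=0$. Some $(q,\varepsilon)$-omniscient adversary forces $|p-\hat p|\ge1/2$ with probability at least $1/2$.*

*Proof.* By symmetry of $\mathrm{Binomial}(2k,1/2)$, vertex $1$ has at most $k$ neighbors in $G$ with probability at least $1/2$. In that case, the adversary picks a set $B\subset V\setminus\{1\}$ of size $k$ that contains them all. The $k+1$ vertices of $B\cup\{1\}$ are then isolated in $\mathcal A(G)$. Hence $\tilde p=0$ and $\hat p\le0$. $\square$
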